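# What Are Change Point Labels Worth? Oracle Inequalities for Unsupervised Window Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose a change point detector for a piece-wise stationary series of length $T$ when no change point is labeled and their number is unknown. Our method replaces the labels by splicing the series to itself at two lags. Take any class of detectors with window length $L$ and VC dimension $V$. At time resolution $w$, the selected detector makes at most $1+w/B$ times as many errors as the best one chosen with the true labels, plus a remainder of mean $O(\sqrt{VT/B})$. Here epochs have length at least $5B$, and each shorter epoch adds $O(1)$ errors.

The scale $B$ must be at least of order $L$ for independent observations with arbitrary laws. It must be of order $L+\log T$ for finite-alphabet Markov regimes with transition probabilities bounded below, and $(L+\log T)\log T$ for uniformly contractive, well-conditioned Gaussian VAR(1) regimes. Changes may be arbitrarily small, and regimes need not recur. No selection rule can improve the order $w/B$. When no epoch is short, we also show that any test using $n$ segments free of change points can be carried out on an unsegmented series of length $O(n^2B)$. The exponent 2 is optimal.

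## 1 INTRODUCTION

Recordings of human motion, neural activity and building sensors are often modeled as a succession of stationary regimes. Many detectors exist for finding the boundaries, each with its own window size, threshold or fitted models. The natural way to choose among them is to count misses and false alarms. That count requires the true change points.

Wu et al. (2024) approach the unsupervised problem through sliding windows. They distinguish *pure* stretches of data from *mixtures* that straddle a change. Their algorithm clusters windows, discards likely mixtures by description length, and uses the remaining fitted models to place the change points. Their theory covers placement when accurate models are given, and the removal of a mixture when epochs grow in proportion to the series.

Three obstacles stand in the way of a general theory. 1. Consistency results assume that every change is large enough to be found. They do not say which detector is best when errors are unavoidable. 2. Risk bounds for trained detectors assume labeled examples. 3. Methods that learn distributions by pooling short segments assume that each segment is pure.

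**Our Contribution:** We estimate the aggregate contribution of the mixture windows without deciding which windows they are. We cut the series and join it to a later stretch of itself. Lengthening the jump by one step creates one more mixture for each true change point. Comparing two jump lengths therefore isolates the change points (Theorem 1). This has four consequences.

**(A) Selection without labels:** We obtain an oracle inequality against the best window detector in hindsight. For locating a change inside a window, no multiplicative factor is lost (Theorem 2).

**(B) Dependent data:** We assume that the series forgets its past and that a regime can be continued from a prescribed state. We verify both conditions for the three model classes in the abstract (Proposition 1).

**(C) Learning the regimes:** If no epoch is short, the mean of any bounded statistic of $n$ pure segments can be estimated from $O(n^2B)$ unsegmented observations (Theorem 3).

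**(D) Lower bounds:** The multiplicative loss has the optimal order. Neither the restriction to short windows nor the continuation condition can simply be dropped (Theorem 4). The quadratic cost in (C) is necessary (Theorem 5).

The results are useful when the series has many change points. They are theoretical, and we report no experiments.

### 1.1 Related Work

Optimal detection of mean changes under signal strength conditions is treated by Wang et al. (2020) and Verzelen et al. (2023). Zou et al. (2020) select the number of changes by cross-validation, also under such conditions. Li et al. (2024) prove VC bounds for detectors trained on labeled examples. Theorem 2 gives a bound of that kind with no labels.

Artificial labels have been used for segmentation by Deldari et al. (2021), Ermshaus et al. (2023) and Londschien et al. (2023). Xu et al. (2021) pre-train video models on spliced clips. We know of no earlier oracle inequality that relates such a criterion to the true detection error over an arbitrary class.

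The closest precursor of Theorem 1 is due to Müller and Stadtmüller (1999) and Hao et al. (2023). They estimate the noise variance in a mean-shift model using the fact that expected squared lagged differences are affine in the lag. We extend that idea to whole window laws and to Markov regimes. Learning a classifier from two mixtures is also an established idea (Blanchard et al., 2010; Metodiev et al., 2017; Lu et al., 2019). Our splicing rules borrow state matching from Carlstein et al. (1998) and weights of prescribed norm from Stein (1945).

Tian et al. (2017) and Vandermeulen and Scott (2019) learn from segments known to be pure. Gafni et al. (2026) quantify the value of recurring means in online tracking.

### 1.2 Background

We write $\|\nu\|$ for the total variation norm of a signed measure, so $|\nu(A)|\le\|\nu\|\le2\sup_A|\nu(A)|$. Markov kernels do not increase this norm. The letters $C$ and $c$ denote positive constants, absolute unless stated otherwise.

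Let $X_1,\dots,X_m$ be independent, and let $\mathcal F$ be a countable class of sets with VC dimension at most $V\ge1$. Then

$$\mathbb E\sup_{A\in\mathcal F}\Big|\sum_{i=1}^m\big(1_A(X_i)-\Pr[X_i\in A]\big)\Big|\le C\sqrt{Vm}.\tag{1}$$

See Theorem 8.3.23 of Vershynin (2018), whose proof by symmetrization does not need identical distributions.

## 2 PROBLEM FORMULATION

Let $Y_0,\dots,Y_T$ be a Markov chain on a standard Borel space $\mathcal Y$, with $Y_0$ fixed. The transition from $Y_{t-1}$ to $Y_t$ uses a kernel $P_t$, called a *regime*, from a class $\mathcal P$. The sequence $(P_t)$ is deterministic and unknown. Markov order $p$ is covered by stacking $p$ observations into one state. Each regime $P$ has a stationary law $\Pi_P$, and $\Pi_P^m$ is the law of $m$ consecutive stationary observations.

A *change point* is a time $\tau$ with $P_\tau\ne P_{\tau-1}$. The $k$ change points divide $\{1,\dots,T\}$ into *epochs*. For $L\ge2$, the windows are $W_t=Y_{t:t+L-1}$, where $1\le t\le T-L+1$. A window has a change *at position* $s\in\{1,\dots,L-1\}$ if $t+s$ is a change point. It is then a *mixture*, and otherwise it is *pure*.

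Fix a set $S\subset\{1,\dots,L-1\}$ of $w\ge1$ positions. Let $z_t=1$ if $W_t$ has a change at a position in $S$, and let $z_t=0$ otherwise. A *detector* is a measurable set $A\subset\mathcal Y^L$, which raises an alarm when $W_t\in A$. Its error on the observed series is

$$\operatorname{Err}(A)=\frac1w\sum_t\big|1_A(W_t)-z_t\big|.\tag{2}$$

When $S$ is an interval, this counts misses and false alarms on a grid of cells of width $w$, averaged over the offsets of the grid.

**Problem 1.** *Given $Y_{1:T}$ and a class $\mathcal F$ of detectors, but no labels $z_t$, choose $\hat A\in\mathcal F$ whose error is close to $\min_{A\in\mathcal F}\operatorname{Err}(A)$.*

Throughout, $\mathcal F$ is countable and has VC dimension at most $V\ge1$.

## 3 ESTIMATING THE MIXTURE WINDOWS

Our first assumption says that the series forgets its past in $H\ge1$ steps.

**Assumption 1.** *For all $t$, all $j\ge H$ with $t+j\le T$, and all $P\in\mathcal P$,*

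$$\|\operatorname{Law}(Y_t,Y_{t+j})-\operatorname{Law}(Y_t)\otimes\operatorname{Law}(Y_{t+j})\|\le\eta,\qquad\|\operatorname{Law}(Y_t)P^H-\Pi_P\|\le\eta.$$

After a real change, the new regime continues from the last state of the old one. Pasting two stretches together does not reproduce this, so we allow a *splicing rule* $K$. It is a Markov kernel that takes a state and a stretch of $R$ observations, and outputs $L-1$ observations.

For regimes $P$ and $Q$, define two laws on $\mathcal Y^L$. Both start with $s$ stationary observations of $P$, ending in a state $u$.

- Under $\Gamma_s(P,Q)$, the chain continues from $u$ for $L-s$ steps of $Q$.
- Under $\tilde\Gamma_s(P,Q)$, we append the first $L-s$ outputs of $K$, applied to $u$ and an independent stretch with law $\Pi_Q^R$.

**Assumption 2.** *For all $P,Q\in\mathcal P$, $s\in S$ and $A\in\mathcal F$, we have $|\tilde\Gamma_s(P,Q)(A)-\Gamma_s(P,Q)(A)|\le\epsilon$.*

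We say that Assumption 2 holds *in full* if it holds for every position and every measurable set. In the following examples, $K$ uses no knowledge of the regimes beyond their class.

**Proposition 1.** *Let $\eta=\epsilon\in(0,1/2)$ and $h=\log(1/\eta)$. Implied constants may depend on the parameters of the class.*

*(a) For independent observations with arbitrary laws, both assumptions hold in full with $H=1$ and $R=L-1$. Here one may take $\eta=\epsilon=0$.*

*(b) Suppose that any $p$ transitions from $\mathcal P$, started anywhere, end in a law that dominates $\gamma\nu$, for a fixed law $\nu$ and $\gamma>0$. Then both assumptions hold with $H=O(h)$ and $R=L-1$, for detectors that ignore coordinates $s+1,\dots,s+H-1$ for each $s\in S$.*

*(c) For order-$p$ regimes on a finite alphabet, with conditional probabilities at least $\gamma>0$, both assumptions hold in full with $H=O(h)$ and $R=L+H$.*

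*(d) Consider regimes $Y_t=\Theta Y_{t-1}+\mu+\mathcal N(0,\Sigma)$ on $\mathbb R^d$, with $\|\Theta\|_{\rm op}\le\rho<1$, $|\mu|,|Y_0|\le\kappa$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Both assumptions hold in full with $H=O(h)$ and $R=O((L+h)h)$.*

Choose an integer $B\ge L+H+R$ with $T\ge5B$, and put $N=T/B$. A change point is *isolated* if both adjacent epochs have length at least $5B$. Let $\mathcal I$ be the set of isolated change points, and let $k_0$ count the others.

The *spliced window* $Z^s_{t,x}$ consists of $Y_{t-s+1:t}$ followed by the first $L-s$ outputs of $K(Y_t,Y_{x+1:x+R})$. Each pair $(t,x)$ uses fresh randomness. Define the signed measure

$$\hat\Delta_s(A)=\frac1B\sum_{t=B}^{T-4B}\Big(1_A(Z^s_{t,t+3B})-1_A(Z^s_{t,t+2B})\Big).\tag{3}$$

**Theorem 1.** *(Splicing identity) Under Assumptions 1 and 2, for $s\in S$ and $A\in\mathcal F$,*

$$\Big|\mathbb E\hat\Delta_s(A)-\sum_{\tau\in\mathcal I}\big(\Gamma_s(P_{\tau-1},P_\tau)-\Pi^L_{P_{\tau-1}}\big)(A)\Big|\le3k_0+2k\epsilon+CN\eta.$$

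*Proof.* See Section 7.3. □

For independent observations with no short epochs, the identity is exact. It says that $\hat\Delta_s$ counts the alarms at true change points, less the alarms on one pure window per change. Two questions follow.

- **Is this enough to rank detectors, although the subtracted term is unknown?**
- **Is it enough to run methods that need many windows to be pure simultaneously?**

## 4 DETECTION AND LEARNING BY SPLICING

### 4.1 Selecting a Detector

Each long epoch contains many pure windows. The subtracted term is therefore a small fraction of the detector's own false alarms, and we can use $\hat\Delta_s$ as if it counted true detections.

**Algorithm 1: Splice selection**

> **Input:** Series $Y_{1:T}$, class $\mathcal F$, positions $S$, rule $K$, scale $B$
> **Output:** A detector $\hat A$
> 1. Form the spliced windows in (3).
> 2. Set $\operatorname{Score}(A)=\frac1w\sum_t1_A(W_t)-\frac2w\sum_{s\in S}\hat\Delta_s(A)$.
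> 3. Return a minimizer $\hat A$ of the score over $\mathcal F$.

We also consider locating a change within a margin $\delta$. A *locator* is a measurable map $g:\mathcal Y^L\to\{\delta+1,\dots,L-1-\delta\}$. Put $A_{g,s}=\{y:|g(y)-s|\le\delta\}$ and

$$\operatorname{Hit}(g)=\frac1{L-1}\sum_{s=1}^{L-1}\sum_{\tau\in\mathcal I}1_{A_{g,s}}(W_{\tau-s}).$$

This counts the isolated changes that $g$ places correctly, averaged over their position in the window.

**Theorem 2.** *(Oracle inequalities) Suppose Assumptions 1 and 2 hold, and let*

$$\mathcal E=\sqrt{VN}+k_0+k\epsilon+N^2\eta.$$

*(a) There is a random variable $\xi\ge0$ with $\mathbb E\xi\le C\mathcal E$ such that*

$$\operatorname{Err}(\hat A)\le\Big(1+\frac wB\Big)\min_{A\in\mathcal F}\operatorname{Err}(A)+\xi.$$

*(b) Let $S=\{1,\dots,L-1\}$ and $\mathcal F=\{A_{g,s}:g\in\mathcal G,\ s\in S\}$, for a countable class $\mathcal G$ of locators. If $\hat g$ maximizes $\sum_s\hat\Delta_s(A_{g,s})$ over $\mathcal G$, then*

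$$\mathbb E\Big[\max_{g\in\mathcal G}\operatorname{Hit}(g)-\operatorname{Hit}(\hat g)\Big]\le C\mathcal E.$$

*Proof.* See Section 7.4. □

The competitor in both parts sees the true labels of the observed series. With $\eta=\epsilon=T^{-2}$ in Proposition 1, the remainder is $O(\sqrt{VT/B}+k_0)$. If $k\ge1$ and all epoch lengths lie between $5B$ and $O(B)$, it is $O(\sqrt{Vk})$.

A list of $m$ window detectors has VC dimension at most $\log_2m$. Thresholds, statistics and window sizes up to $L$ can thus be tuned without labels.

The theorem also applies to likelihood statistics of the kind used by Wu et al. (2024). Take a library of $r$ VAR(1) models. Raise an alarm when the best log-likelihood with a change in $S$ exceeds the best one without a change by a threshold. This is a Boolean combination of at most $r^3w$ inequalities, each linear in $O(rd^2)$ coefficients. Hence $V=O(rd^2\log(2rw))$ (Goldberg and Jerrum, 1995). Algorithm 1 then competes with every library and threshold with rational parameters, whether or not the library contains the true regimes.

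### 4.2 Learning from Pure Segments

Let $\ell=L-H\ge1$. The law of a pure segment from the regime at a uniformly random time is

$$\pi=\frac1T\sum_{t=1}^T\Pi^\ell_{P_t}.$$

For $A\subset\mathcal Y^\ell$, let $A'=\mathcal Y^H\times A$. We subtract the mixtures from the empirical window law:

$$\hat\pi(A)=\frac1T\Big(\sum_t1_{A'}(W_t)-\sum_{s=1}^{L-1}\hat\Delta_s(A')\Big).\tag{4}$$

This measure is signed, so it cannot be sampled, and the norm of $\hat\pi^{\otimes n}$ can be exponential in $n$. It can nevertheless replace $\pi$ in any bounded statistic.

**Theorem 3.** *(Transfer) Suppose Assumption 1 holds, Assumption 2 holds in full, and $k_0=0$. For $\alpha,\beta\in(0,1)$, put $M=n^2\log(4/\beta)/\alpha^2$. Suppose that $T\ge CMB$ and $\epsilon+\eta\le\alpha\beta/(CnM)$. Then every measurable map $f$ from $(\mathcal Y^\ell)^n$ to the unit ball of a separable Hilbert space satisfies*

$$\Pr\Big[\Big|\int f\,d\hat\pi^{\otimes n}-\int f\,d\pi^{\otimes n}\Big|>\alpha\Big]\le\beta.$$

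**Corollary 1.** *Assume these conditions with $\alpha=0.1$.*

*(a) Any test on $n$ independent draws from $\pi$ with error probabilities at most $1/3$ yields a test on the series with error probabilities at most $\beta$.*

*(b) Suppose an estimator based on $n$ such draws is within a known distance $\varrho>0$ of its target with probability at least $0.9$, in a separable metric space of negative type. Then an estimator based on the series is within $35\varrho$ with probability at least $1-\beta$.*

*Proof.* See Section 7.5. □

Metrics of negative type include the Euclidean, Hellinger, $L^1$ and discrete metrics. For fixed $\alpha$ and $\beta$, the models of Proposition 1(a), (c) and (d) allow $B$ of order $\ell$, $\ell+\log n$ and $(\ell+\log n)\log n$, respectively. By comparison, $n$ randomly placed windows are likely to be all pure only when the average epoch has length at least of order $n\ell$.

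**Computational Complexity:** Splicing takes at most $2T$ calls to $K$. Scoring one detector takes at most $(2w+1)T$ evaluations. Minimizing the score is a weighted classification problem, whose cost depends on $\mathcal F$. Theorem 3 concerns sample size only, since direct evaluation of its integral takes time exponential in $n$.

## 5 LOWER BOUNDS

Call a factor $\lambda$ *attainable* for a class $\mathcal F$ and a family of series if some possibly randomized rule $\hat A\in\mathcal F$ satisfies

$$\mathbb E\operatorname{Err}(\hat A)\le\lambda\,\mathbb E\min_{A\in\mathcal F}\operatorname{Err}(A)+O(T^{0.9})$$

uniformly over the family. For independent series with epochs of length at least $\Lambda\ge10L$, Theorem 2 attains $1+O(w/\Lambda)$.

**Theorem 4.** *Each of the following holds for some class of two detectors.*

*(a) Fix $\Lambda$, $L\le\Lambda/2$ and $S$. For independent series on four letters with epochs of length at least $\Lambda$, the factor $1+w/(10\Lambda)$ is not attainable.*

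*(b) For the same family with $L=\Lambda+2$ and $S=\{\Lambda+1\}$, no finite factor is attainable.*

*(c) Let $L=2$. Consider binary Markov series with epochs of length at least $\log^2T$ that satisfy Assumption 1 with $\eta=2(3/4)^H$ for every $H$. No factor below $3/2$ is attainable.*

For the next result, let $\mathcal Y=[-1,1]$. Let $A_\star\subset\mathcal Y^\ell$ consist of the segments with $y_i=-y_j$ for some $i\ne j$.

**Theorem 5.** *(Quadratic cost) Let $2\le\ell\le\Lambda$ and $n\ge192$. For independent series with epochs of length at least $\Lambda$, consider testing $\pi(A_\star)=0$ against $\pi(A_\star)\ge3/n$.*

*(a) The two worst-case error probabilities can sum to at most $0.05$ using $n$ draws from $\pi$. The same holds for a series of length $T\ge2n\ell$ with known change points.*

*(b) With unknown change points, they sum to at least $0.9$ for every test whenever*

$$4\Lambda\le T\le\frac{c\,n^2\ell^4}{\Lambda^3\log\Lambda}.$$

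*Proof.* Theorems 4 and 5 are proved in Sections 7.6 and 7.7. □

For independent data, take $\Lambda=5B$ with $B$ of order $\ell$. Theorem 3 needs length $O(n^2\ell)$, and Theorem 5 shows that order $n^2\ell/\log\ell$ is necessary.

## 6 CONCLUSION

Under our two assumptions, labels add little when choosing a window detector for a series with many long epochs. For arbitrary tests on the regimes, their absence can square the number of segments required, and it costs no more than that. Two questions remain open: how to choose $B$ from the data, and how the quadratic cost decreases as epochs become much longer than windows.

## 7 MISSING PROOFS

### 7.1 Technical Lemmas

Call a time $x$ *quiet* if $B\le x\le T-B$ and every change point is at distance at least $B$ from $x$. Assumption 1 is in force in this subsection.

**Lemma 1.**

*(i) If $x$ is quiet, the law of $Y_{x-L+1:x+B-1}$ is within $\eta$ of the stationary law under $P_x$.*

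*(ii) If $\tau\in\mathcal I$ and $1\le s<L$, the law of $Y_{\tau-s}$ is within $\eta$ of $\Pi_{P_{\tau-1}}$. Hence the law of $W_{\tau-s}$ is within $\eta$ of $\Gamma_s(P_{\tau-1},P_\tau)$.*

*(iii) If $j\ge H$, the joint law of $Y_{0:t}$ and $Y_{t+j:T}$ is within $\eta$ of the product of their laws.*

*Proof.* In (i), all transitions into times $x-B+1,\dots,x+B-1$ use $P_x$. Apply the second bound of Assumption 1 at time $x-L+1-H\ge x-B$. For (ii), apply it at time $\tau-s-H$. For (iii), start from the first bound and apply the kernel that independently draws the past given $Y_t$ and the future given $Y_{t+j}$. □

Call a family $(\chi_t)$ *local* if $\chi_t$ is a function of the observations within $4B$ of $t$ and of its own independent randomness. Let $\mathbb P$ be the law of the series. The next lemma is a variant of the blocking argument of Yu (1994).

**Lemma 2.** *For each integer $b\ge5B$ there is a law $\mathbb Q$ with $\|\mathbb P-\mathbb Q\|\le T\eta/b$ and the following property. Under $\mathbb Q$, two subfamilies of a local family are independent whenever their index sets are more than $4b$ apart.*

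*Proof.* Apply Lemma 1(iii) repeatedly. The law of the skeleton $(Y_0,Y_b,Y_{2b},\dots)$ is then within $T\eta/b$ of the product of its marginals. Given the skeleton, the remaining pieces are independent, and each has a law that depends only on the adjacent skeleton values.

Define $\mathbb Q$ by drawing the skeleton from the product law and filling in the pieces with these same kernels. The distance bound is preserved. Generate each piece from its endpoints and an independent uniform variable attached to its left endpoint. Then $\chi_t$ depends only on independent variables attached to times within $4B+b\le2b$ of $t$. □

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_T$ be a local family of random signed measures, with $\|\zeta_t\|\le6/T$ and mean zero under $\mathbb Q$. Put $\zeta=\sum_t\zeta_t$ and $D=8b+1$. For even $u$ and measurable $|f|\le1$,*

$$\Big|\mathbb E_{\mathbb Q}\int f\,d\zeta^{\otimes u}\Big|\le(72uD/T)^{u/2}.$$

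*Proof.* Expand the integral over tuples $(t_1,\dots,t_u)$. Join two positions of a tuple if their times are within $4b$. If some position has no neighbor, the term has mean zero by Lemma 2.

Otherwise, two-color a spanning forest and take the smaller color class. Every position outside this class has a neighbor in it. Enlarge the class to exactly $u/2$ positions. There are at most $2^u$ choices for this set and $T^{u/2}$ choices for its times. Each remaining time has at most $Du/2$ choices.

Thus at most $(2uDT)^{u/2}$ terms have nonzero mean, and each is bounded by $(6/T)^u$. □

### 7.2 Proof of Proposition 1

(a) Let $K$ copy the stretch. Both assumptions then hold exactly.

(b) After $j$ steps of any regime sequence, the laws from two starting points are within $2(1-\gamma)^{\lfloor j/p\rfloor}$. This gives Assumption 1. Let $K$ copy the stretch. Given the first $s$ coordinates, those from $s+H$ onward are stationary for $Q$ under $\tilde\Gamma_s(P,Q)$. Under $\Gamma_s(P,Q)$ they are within $\eta$ of stationary.

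(c) From any state, every stacked state is reached in $p$ steps with probability at least $\gamma^p$. Assumption 1 follows from (b). Given $u$, let $K$ find its first occurrence among the first $H$ states of the stretch and copy the next $L-1$ states. If there is no occurrence, the output is arbitrary. On success, the strong Markov property gives the correct law. Failure has probability at most $(1-\gamma^p)^{\lfloor(H-1)/p\rfloor}$.

(d) Constants here depend on $d$, $\rho$ and $\kappa$. All $Y_t$ and all stationary laws are Gaussian with bounded means and covariances. After $j\ge1$ steps from $u$ and $u'$, the two laws have a common covariance of at least $\kappa^{-1}I$, and their means are within $\rho^j|u-u'|$. By Pinsker's inequality, their distance is at most $\sqrt\kappa\rho^j|u-u'|$. Averaging over $u$ and $u'$ gives Assumption 1 with error $C\rho^H$.

To define $K$, take $m$ pieces of length $L$ from the stretch, separated by $H'$ steps. By the same estimate, their joint law is within $Cm\rho^{H'}$ of that of independent stationary pieces. We analyze the independent case.

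Let $U_i$ be the first observation of piece $i$, and let $X_i$ be the rest. Then $X_i=GU_i+g+E_i$, where $G$ and $g$ depend only on the regime. The $E_i$ are independent centered Gaussian vectors with a common law, and they are independent of all the $U_i$.

Choose weights, depending only on $u$ and the $U_i$, such that

$$\sum_ia_i=1,\qquad\sum_ia_iU_i=u,\qquad\sum_ia_i^2=1.$$

Output $\sum_ia_iX_i=Gu+g+\sum_ia_iE_i$. This has exactly the law of $L-1$ steps from $u$.

It remains to find the weights. Let $\bar U$ be the average of the $U_i$, and let $\Psi=\sum_i(U_i-\bar U)(U_i-\bar U)^\top$. The weights

$$a_i^0=\frac1m+(U_i-\bar U)^\top\Psi^{-1}(u-\bar U)$$

satisfy the two linear conditions, and $|a^0|^2=1/m+(u-\bar U)^\top\Psi^{-1}(u-\bar U)$.

The matrix $\Psi$ is Wishart with $m-1$ degrees of freedom and scale at least $\kappa^{-1}I$. Bernstein's inequality, applied to its entries after whitening, gives $\Psi\succeq mI/(4\kappa)$ except with probability $Ce^{-cm}$. Since $u$ is drawn from a stationary law, $|u-\bar U|^2\le m/(8\kappa)$ also holds except with probability $Ce^{-cm}$. On both events, $|a^0|\le1$.

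For $m>d+1$, the homogeneous linear conditions have a nonzero solution. Adding a suitable multiple of it raises the norm to 1. If the construction fails, $K$ outputs anything. The total error is at most $Cm\rho^{H'}+Ce^{-cm}$, so $m$ and $H'$ of order $h$ suffice. □

### 7.3 Proof of Theorem 1

Fix $s$ and $A$. Let $\mu_t$ be the law of $Y_{t-s+1:t}$, and let $\sigma_x$ be the law of $Y_{x+1:x+R}$. Let $F(\mu,\sigma)$ be the probability that splicing independent draws from $\mu$ and $\sigma$ gives a window in $A$. This extends to a bilinear form with $|F(\mu,\sigma)|\le\|\mu\|\|\sigma\|$. By Lemma 1(iii),

$$\mathbb E\hat\Delta_s(A)=\frac1B\sum_{t=B}^{T-4B}F(\mu_t,\sigma_{t+3B}-\sigma_{t+2B})+O(N\eta).\tag{5}$$

For each change point $\tau$, let $I_\tau$ be the set of $3B$ integers in $[\tau-4B,\tau-B)$. We split the sum into three parts.

*Times in no $I_\tau$.* No change point lies in $(t+B,t+4B]$. So $t+2B$ and $t+3B$ are quiet and lie in the same epoch. By Lemma 1(i), each summand has absolute value at most $2\eta$. These times contribute $O(N\eta)$.

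*Times in $I_\tau$ with $\tau\notin\mathcal I$.* There are at most $3Bk_0$ such times. Each summand is a difference of two probabilities, so they contribute at most $3k_0$ in absolute value.

*Times in $I_\tau$ with $\tau\in\mathcal I$.* This interval lies within the range of summation and meets no other $I_{\tau'}$. Write $P=P_{\tau-1}$ and $Q=P_\tau$. Every $t\in I_\tau$ is quiet with regime $P$. Replacing each $\mu_t$ by $\Pi_P^s$ therefore changes the contribution of the interval by $O(\eta)$. The second argument then telescopes:

$$\sum_{t\in I_\tau}(\sigma_{t+3B}-\sigma_{t+2B})=\sum_{x=\tau+B}^{\tau+2B-1}\sigma_x-\sum_{x=\tau-2B}^{\tau-B-1}\sigma_x.$$

All stretches near the change have canceled. The remaining times are quiet, with regime $Q$ in the first sum and $P$ in the second. The contribution of $I_\tau$ is thus

$$F(\Pi_P^s,\Pi_Q^R-\Pi_P^R)+O(\eta)=\tilde\Gamma_s(P,Q)(A)-\tilde\Gamma_s(P,P)(A)+O(\eta).$$

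Assumption 2 removes the tildes at a cost of $2\epsilon$, and $\Gamma_s(P,P)=\Pi_P^L$. Summing over the at most $N$ isolated change points proves the claim. □

### 7.4 Proof of Theorem 2

Define two statistics that use the true change points:

$$X_s(A)=\sum_{\tau\in\mathcal I}1_A(W_{\tau-s}),\qquad G(A)=\frac1{3B}\sum_{\tau\in\mathcal I}\sum_{t\in I_\tau}1_A(W_t).$$

Put $\xi_s=\sup_{A\in\mathcal F}|\hat\Delta_s(A)-X_s(A)+G(A)|$. We first show that

$$\mathbb E\xi_s\le C\mathcal E\qquad(s\in S).\tag{6}$$

By Lemma 1,

$$\mathbb EX_s(A)=\sum_{\tau\in\mathcal I}\Gamma_s(P_{\tau-1},P_\tau)(A)+O(N\eta),\qquad\mathbb EG(A)=\sum_{\tau\in\mathcal I}\Pi^L_{P_{\tau-1}}(A)+O(N\eta).$$

By Theorem 1, the mean of $\hat\Delta_s(A)-X_s(A)+G(A)$ is therefore $O(k_0+k\epsilon+N\eta)$, uniformly in $A$.

For the fluctuations, use Lemma 2 with $b=5B$. Split the two sums in $\hat\Delta_s$, and the sum in $G$, by the residue of $t$ modulo $20B+1$. Under $\mathbb Q$, each residue class has at most $N$ independent terms. There are $O(B)$ classes, and each term has weight at most $1/B$. By (1), the expected uniform deviation from the mean is $O(\sqrt{VN})$.

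For $X_s$, split the isolated change points into five classes by taking every fifth one. Points in one class are at least $25B$ apart, so (1) gives the same bound.

All three statistics are bounded by $N$ in absolute value. Passing from $\mathbb Q$ to $\mathbb P$ therefore changes their means and expected uniform deviations by $O(N^2\eta)$. This proves (6).

(a) The windows counted by $G$ are pure and have distinct starting times. Every alarm on them is false, so

$$0\le G(A)\le\frac w{3B}\operatorname{Err}(A).\tag{7}$$

Let $k^*=w^{-1}\sum_tz_t$, which does not depend on $A$. From (2),

$$k^*+\operatorname{Score}(A)-\operatorname{Err}(A)=\frac2w\Big(\sum_tz_t1_A(W_t)-\sum_{s\in S}\hat\Delta_s(A)\Big).$$

The first sum on the right differs from $\sum_{s\in S}X_s(A)$ by at most $wk_0$. Set $\xi=4k_0+\frac4w\sum_{s\in S}\xi_s$. Then, for all $A\in\mathcal F$,

$$\big|k^*+\operatorname{Score}(A)-\operatorname{Err}(A)-2G(A)\big|\le\xi/2.$$

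The score takes finitely many values, so its minimum is attained. Since $G(\hat A)\ge0$, every $A\in\mathcal F$ satisfies

$$\operatorname{Err}(\hat A)\le k^*+\operatorname{Score}(\hat A)+\xi/2\le\operatorname{Err}(A)+2G(A)+\xi.$$

Now apply (6) and (7).

(b) Every locator satisfies $\sum_s1_{A_{g,s}}\equiv2\delta+1$. Hence $\sum_sG(A_{g,s})=(2\delta+1)|\mathcal I|$ does not depend on $g$. Up to this constant, $\sum_s\hat\Delta_s(A_{g,s})$ is within $\sum_s\xi_s$ of $(L-1)\operatorname{Hit}(g)$. The loss of $\hat g$ is therefore at most $\frac2{L-1}\sum_s\xi_s$, and (6) finishes the proof. □

### 7.5 Proofs of Theorem 3 and Corollary 1

**Bias.** Let $F_t$ be the law of $Y_t$ followed by $L-1$ steps of $P_t$. A pure window $W_t$ has law $F_t$. Each mixture has the form $W_{\tau-s}$ for a unique pair $(\tau,s)$. By Lemma 1(ii),

$$\big\|\operatorname{Law}(W_{\tau-s})-F_{\tau-s}-\Gamma_s(P_{\tau-1},P_\tau)+\Pi^L_{P_{\tau-1}}\big\|\le2\eta.$$

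Apply Theorem 1 to all sets and positions. Since $k\le N$ and $LN\le T$,

$$\Big\|\sum_t\operatorname{Law}(W_t)-\sum_s\mathbb E\hat\Delta_s-\sum_{t=1}^{T-L+1}F_t\Big\|\le CT(\epsilon+\eta).$$

By Assumption 1, the last $\ell$ coordinates of $F_t$ have a law within $\eta$ of $\Pi^\ell_{P_t}$. Therefore $\|\mathbb E\hat\pi-\pi\|\le C(\epsilon+\eta)+L/T$.

Let $C_1$ be a large constant, and take the constant in the theorem much larger still. Use Lemma 2 with $b=\lceil T/(C_1M)\rceil\ge5B$. Then

$$\|\mathbb P-\mathbb Q\|\le C_1M\eta\le\beta/2,\qquad D/T\le17/(C_1M).$$

Grouping (4) by $t$ writes $\hat\pi$ as the sum of a local family of measures, each of norm at most $(1+2L/B)/T\le3/T$. Hence $\bar\pi=\mathbb E_{\mathbb Q}\hat\pi$ satisfies

$$\|\bar\pi-\pi\|\le C(\epsilon+\eta)+L/T+3C_1M\eta\le\alpha/(4n).$$

It follows that $\|\bar\pi^{\otimes n}-\pi^{\otimes n}\|\le e^{\alpha/4}-1\le\alpha/2$, and that $\|\bar\pi\|^j\le2$ for $j\le n$.

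**Fluctuation.** Put $\zeta=\hat\pi-\bar\pi$, which satisfies the hypotheses of Lemma 3. Expand in the manner of Hoeffding (1948):

$$\Xi:=\int f\,d\hat\pi^{\otimes n}-\int f\,d\bar\pi^{\otimes n}=\sum_{\emptyset\ne J\subset\{1,\dots,n\}}\int f_J\,d\zeta^{\otimes|J|}.$$

Here $f_J$ is $f$ with the coordinates outside $J$ integrated against $\bar\pi$, so $|f_J|\le2$.

Let $q$ be the least even integer with $q\ge\log(4/\beta)$. For $|J|=j$, the quantity $|\int f_J\,d\zeta^{\otimes j}|^q$ is the integral of a product of $q/2$ inner products against $\zeta^{\otimes jq}$. That product is bounded by $2^q$. Lemma 3, Minkowski's inequality and $\binom nj\le(en/j)^j$ give

$$(\mathbb E_{\mathbb Q}|\Xi|^q)^{1/q}\le2\sum_{j=1}^n\binom nj\Big(\frac{72jqD}T\Big)^{j/2}\le2\sum_{j\ge1}x^j,\qquad x=en\sqrt{72qD/T}.$$

For large $C_1$ we have $x\le\alpha/(8e)$, so the right side is at most $\alpha/(2e)$. Markov's inequality gives $\mathbb Q[|\Xi|>\alpha/2]\le e^{-q}\le\beta/4$. Returning to $\mathbb P$ and adding the bias proves the theorem.

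**The corollary.** For (a), let $f$ be the rejection probability of the test, and reject when $\int f\,d\hat\pi^{\otimes n}>1/2$.

For (b), Schoenberg's (1938) theorem says that $e^{-\operatorname{dist}(x,y)/a}$ is positive definite for every $a>0$ when the metric has negative type. Take $a=50\varrho$. There is then a map $\Phi$ into the unit sphere of a separable Hilbert space with

$$|\Phi(x)-\Phi(y)|^2=2\big(1-e^{-\operatorname{dist}(x,y)/(50\varrho)}\big).$$

Let $f$ be $\Phi$ composed with the estimator, and let $\psi$ be the target. The mean of $f$ is within $0.2+0.1\sqrt2<0.35$ of $\Phi(\psi)$. With probability at least $1-\beta$, the vector $\int f\,d\hat\pi^{\otimes n}$ is therefore within $0.45$ of $\Phi(\psi)$.

Output the first point $\hat\psi$ of a countable dense set whose image is within $0.5$ of this vector. Then $|\Phi(\hat\psi)-\Phi(\psi)|\le1$, which gives $\operatorname{dist}(\hat\psi,\psi)\le50\varrho\log2<35\varrho$. □

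### 7.6 Proof of Theorem 4

(a) Each observation consists of a binary color and a binary mark. Let $T=2\Lambda J$ with $J\to\infty$. The color alternates every $2\Lambda$ steps.

In series 0, marks occur independently with probability $q=w/(2\Lambda-2w)\le1/2$. In series 1, the probability is $q+T^{-2}$ in the second half of each color block. Series 1 thus has an extra change point in every block, and the two laws are $o(1)$ apart.

Let $A$ raise an alarm if the color changes at a position in $S$ or the first observation is marked. Take $\mathcal F=\{\emptyset,A\}$. By the law of large numbers, $(\operatorname{Err}(A)-\operatorname{Err}(\emptyset))/J$ converges in probability. The limits in series 0 and 1 are

$$\frac{q(2\Lambda-w)-w}w=q\qquad\text{and}\qquad\frac{q(2\Lambda-3w)-w}w=-q.$$

Any rule chooses the worse detector with probability at least $1/2-o(1)$ in one of the series. Its expected excess error there is at least

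$$(1-o(1))\,qJ/2\ge(1-o(1))\,wT/(8\Lambda^2).$$

Since $\min_{A\in\mathcal F}\operatorname{Err}(A)\le\operatorname{Err}(\emptyset)\le T/\Lambda$, the stated factor is not attainable.

(b) Use the same two series with $q=1/2$. Let $A_0$ flag a color change at position $\Lambda+1$, and let $A_1$ flag one at position $1$ or $\Lambda+1$. In series $i$, we have $\operatorname{Err}(A_i)=0$ and $\operatorname{Err}(A_{1-i})=J-1$. Every rule therefore makes order $T$ errors on average in one of the series.

(c) Let regime $(i,\theta)$ stay at state $i$, and move from $1-i$ to $i$ with probability $\theta\in\{1/4,1\}$. Every step contracts distances between laws by a factor of at most $3/4$, which gives Assumption 1. Take $A=\{01,10\}$ and $\mathcal F=\{\emptyset,A\}$.

Put $\Lambda=\lceil\log^2T\rceil$. Start at 0, and alternate $(0,1/4)$ and $(1,1/4)$ every $2\Lambda$ steps. The last epoch absorbs any remainder. With probability $1-o(1)$, each change produces exactly one flip, with delay less than $\Lambda$. A fraction $1/4+o(1)$ of the flips are immediate. Hence $\operatorname{Err}(A)=(3/2+o(1))k$, while $\operatorname{Err}(\emptyset)=k$.

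Each such trajectory is also the deterministic output of the regimes $(i,1)$, with change points at the flips. That series belongs to the family, and it has $\operatorname{Err}(A)=0$ and $\operatorname{Err}(\emptyset)=k$. A rule attaining a finite factor must therefore choose $A$ with probability $1-O(T^{0.9}/k)=1-o(1)$ on every such trajectory. On the first series, its factor is then at least $3/2$. □

### 7.7 Proof of Theorem 5

(a) Reject when a pure segment lies in $A_\star$. Under the null this has probability zero. Under the alternative, $n$ draws all miss $A_\star$ with probability at most $e^{-3}<0.05$. A known epoch of length $a\ge\ell$ contains at least $a/(2\ell)$ disjoint segments. With known change points, the miss probability is therefore at most $\exp(-T\pi(A_\star)/(2\ell))\le e^{-3}$.

(b) We construct two priors on regime sequences. Let $U$ be the uniform law on $[-1,1]$, and put

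$$m=\Big\lfloor\frac n{192}\binom\ell2\Big\rfloor\ge cn\ell^2,\qquad J=\Big\lfloor\frac T{4\Lambda}\Big\rfloor\ge\frac T{8\Lambda}.$$

The series consists of $J$ independent cells of length $3\Lambda$, followed by at least $\Lambda$ draws from $U$. There are three types of cell.

- A *plain* cell uses $U$ throughout.
- A *signal* cell draws $v_1,\dots,v_m$ independently from $U$. Its middle third uses the uniform law on $\{\pm v_1,\dots,\pm v_m\}$, and the rest uses $U$.
- A *mask* cell draws $v\sim U$ and a uniform cut in $\{\Lambda,\dots,2\Lambda\}$. Each observation is drawn from $U$ with probability $1-1/\Lambda$. Otherwise it equals $v$ up to the cut, and $-v$ after it.

Under both priors, a cell is a mask with probability $0.01$. Otherwise it is plain under prior 0 and a signal under prior 1. All epochs have length at least $\Lambda$.

**The hypotheses hold.** Under prior 0, we have $\pi(A_\star)=0$ almost surely.

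In a signal regime, the events $\{y_i=-y_j\}$ are pairwise independent, and each has probability $1/(2m)$. Their probabilities sum to $x=\binom\ell2/(2m)\in[96/n,1]$. By Bonferroni's inequality, $A_\star$ has probability at least $x-x^2/2\ge48/n$.

By Markov's inequality, at most half of the cells are masks with probability at least $0.98$. Under prior 1, signal regimes then occupy at least $1/16$ of the time, so $\pi(A_\star)\ge3/n$.

**The observations are close in law.** The *pattern* of a cell is the set of relations $y_i=\pm y_j$, with $i<j$, that hold in it. Given the pattern, each class of related positions carries one independent uniform value, up to the prescribed signs. This is true for all three types, so it suffices to compare the laws of the pattern.

Write these laws as $Q_0$ and $Q_1$ under the two priors, and put $z=\Lambda^2/m$. Their squared Hellinger distance satisfies

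$$\mathsf h^2=\sum\big(\sqrt{Q_1}-\sqrt{Q_0}\big)^2\le\sum\min\Big\{\frac{(Q_1-Q_0)^2}{Q_0},\,|Q_1-Q_0|\Big\}.$$

We bound three groups of patterns.

*No relation.* Here $Q_0\ge0.99$ and $|Q_1-Q_0|\le\binom\Lambda2/m\le z$. The contribution is at most $2z^2$.

*At least two relations.* In a signal cell, two given distinct pairs in the middle third are both related with probability $m^{-2}$. A plain cell has no relations. By a union bound, the contribution is at most $z^2$.

*Exactly one relation.* The laws differ only if both positions lie in the middle third, and then they differ by at most $1/m$. Let $a\in\{1,\dots,\Lambda-1\}$ be the distance between the positions.

A mask cell selects its atom at exactly these two positions with probability at least $\Lambda^{-2}(1-1/\Lambda)^{3\Lambda}\ge1/(64\Lambda^2)$. The cut separates them with probability $a/(\Lambda+1)$. Thus $Q_0\ge ca/\Lambda^3$ for the relation $y_i=-y_j$, and $Q_0\ge c(\Lambda+1-a)/\Lambda^3$ for $y_i=y_j$. There are at most $\Lambda$ pairs at each distance, so the contribution is at most

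$$\frac{C\Lambda^4}{m^2}\sum_{a=1}^{\Lambda-1}\Big(\frac1a+\frac1{\Lambda+1-a}\Big)\le Cz^2\log\Lambda.$$

Squared Hellinger distance is subadditive over independent cells. For the whole series it is therefore at most

$$CJz^2\log\Lambda\le\frac{C'\,T\Lambda^3\log\Lambda}{n^2\ell^4}.$$

If the constant in the theorem is small enough, the two priors assign probabilities within $0.08$ of each other to every event. The two worst-case error probabilities then sum to at least $1-0.08-0.02=0.9$. □
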